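# The Price of Polynomial Time in Pool-based Active Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many labels a polynomial-time learner needs for binary classification on a pool of $n$ examples. Katz-Samuels et al. (2021) showed that experimental design attains a label complexity governed by a squared Gaussian width $\gamma^*$. Their algorithm is intractable, and the variant that runs with an empirical risk minimization (ERM) oracle pays an extra term. We show that a loss is unavoidable and determine its size. Assume subexponentially secure indistinguishability obfuscation and $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$. At constant accuracy and confidence, the worst-case label complexity of polynomial-time learners is then $\Theta(\sqrt{n\gamma^*/\log n})$ whenever $\gamma^*=n^a$ with $1/3<a<1$. This can be nearly $(\gamma^*)^2$. The lower bound holds even though the learner may read a polynomial-size circuit that solves weighted ERM exactly, query noiseless labels adaptively, and output any classifier. It also yields classes for which a constant number of labels suffices, while efficient learners need $\Omega(n)$. The matching upper bound is unconditional and allows arbitrary label noise.

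## 1 Introduction

An active learner chooses which examples in an unlabeled pool to have labeled, and aims to find an accurate classifier after few choices. General-purpose methods usually reach the hypothesis class through a routine for weighted ERM. One would like to know whether a fast routine of this kind makes the best label complexity bounds attainable in polynomial time.

The question takes a concrete form in the work of Katz-Samuels et al. (2021). They choose queries by experimental design and obtain a label complexity given by a Gaussian width, with no union bound over the class. Their estimator is built by generic chaining and is not efficient. Replacing it with importance weighting gives an efficient algorithm, but brings the union bound back through an additional term. They leave open whether a better estimator or query rule could remove this cost.

We show that none can, under two standard assumptions from cryptography and complexity theory. A lower bound on oracle calls would not establish this, because a learner that owns an ERM algorithm can inspect its code. We allow such inspection. The main difficulty is that the queried points may then depend on the code in an arbitrary way.

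### 1.1 Preliminaries

Identify the pool with $[n]$ and the class with a set $\mathcal H\subseteq\{\pm1\}^n$. A query to $i$ returns an independent label in $\{\pm1\}$ with mean $\mu_i$. A classifier $h\in\{\pm1\}^n$ has error
$$\operatorname{err}(h)=\frac12-\frac{\langle\mu,h\rangle}{2n}.$$
Let $h^*$ minimize the error over $\mathcal H$, and put $\Delta_h=\operatorname{err}(h)-\operatorname{err}(h^*)$. We call $h$ *$\epsilon$-good* if $\Delta_h\le\epsilon$. Throughout, $\odot$ is the coordinatewise product, $\zeta\sim N(0,I_n)$, and $\log$ is the natural logarithm.

In this notation, the complexity measures of Katz-Samuels et al. (2021) are
$$\gamma^*(\epsilon)=\inf_\lambda\left(\mathbb E\max_{h\in\mathcal H}\frac{\sum_i\zeta_i(h^*_i-h_i)/(2n\sqrt{\lambda_i})}{\max(\Delta_h,\epsilon)}\right)^2,$$
$$\rho^*(\epsilon)=\inf_\lambda\max_{h\in\mathcal H}\frac{\sum_{i:h_i\ne h^*_i}1/(n^2\lambda_i)}{\max(\Delta_h,\epsilon)^2},\qquad \psi^*(\epsilon)=\inf_\lambda\max_{h\in\mathcal H}\max_{i:h_i\ne h_i^*}\frac{1/(n\lambda_i)}{\max(\Delta_h,\epsilon)},$$
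where $\lambda$ ranges over distributions on $[n]$. For constant accuracy and confidence, their inefficient algorithm uses $O(\gamma^*+\rho^*)$ labels. Their efficient algorithm uses
$$\gamma^*+\rho^*+\psi^*\log|\mathcal H| \tag{1}$$
labels, up to logarithmic factors.

Weighted ERM is the problem of maximizing $\langle w,h\rangle$ over $h\in\mathcal H$. An *ERM circuit* for $\mathcal H$ is a Boolean circuit $P$ that returns an exact maximizer for every $w\in\mathbb Z^n$ with $8n^3$-bit entries.

**Problem. Active Classification from an ERM Circuit:** Given the description of $P$ and query access to the labels, output an $\epsilon$-good classifier with probability at least $1-\delta$.

A learner is *efficient* if it runs in randomized time polynomial in $n$ and the size of $P$. Our lower bounds also allow nonuniform advice.

**Remark 1.** The circuit specifies the class completely, since $h\in\mathcal H$ if and only if $P(h)=h$. The limit on precision costs nothing. Frank and Tardos (1987) convert any rational $w$, in polynomial time, to an integer vector of this bit length that gives the same sign to every inner product with $\{0,\pm1\}^n$.

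### 1.2 Main contributions

- We construct classes with polynomial-size ERM circuits on which efficient active learners need $\Omega(n)$ labels, although $O(1)$ labels suffice without a time limit (Theorem 1).
- We show that efficient learners need $\Omega(\sqrt{n\gamma^*/\log n})$ labels when $\gamma^*=n^a$ and $1/3<a<1$. For smaller $a>0$ they need nearly $(\gamma^*)^2$ labels (Theorem 2).
- We deduce that the last term of (1) is necessary in the worst case, up to a factor of $\log n$, and that no polynomial-time estimator matches the chaining estimator (Section 3.1).
- We give an efficient algorithm whose label complexity depends on neither $\psi^*$ nor $|\mathcal H|$. It matches the lower bound up to a constant factor for $1/3<a<1$ (Theorem 3).

The first three items rely on the assumptions stated in Section 3. Proofs are in the appendix.

## 2 A Class That Hides Its Best Classifier

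We use the family of classes from the oracle lower bound of Dughmi and Pour (2026). Fix an integer $1\le k\le n/60$. Let $\mathcal L$ consist of the labelings in which one of the two signs occurs at most $3k$ times. For $r\in\{\pm1\}^n$, set
$$\mathcal H_r=\mathcal L\cup\{r\}.$$
ERM over $\mathcal L$ reduces to sorting. Fix a polynomial-size circuit $P_\emptyset$ for it. An ERM circuit for $\mathcal H_r$ is then
$$P_r(w)=\begin{cases}r&\text{if }\langle w,r\rangle>\langle w,P_\emptyset(w)\rangle,\\ P_\emptyset(w)&\text{otherwise.}\end{cases}$$

Call $r$ *balanced* if $|\sum_i r_i|\le n/10$. By Hoeffding's inequality, a uniform $r$ is balanced with probability at least $1-2e^{-n/200}$. Although $\mathcal L$ can fit any $3k$ labels, it contributes only about $k^2/n$ to $\gamma^*$.

**Proposition 1.** *If $r$ is balanced, $\mathcal H=\mathcal H_r$ and $\mu=r$, then every $h\in\mathcal L$ has $\Delta_h\ge2/5$. For every $\epsilon>0$, the uniform design gives*
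$$\rho^*(\epsilon)\le\frac52,\qquad\psi^*(\epsilon)\le\frac52,\qquad\gamma^*(\epsilon)\le13+\frac{225k^2}{n}\log\frac{2n}{k}.$$
*Moreover, $\log|\mathcal H_r|=O(k\log n)$.*

### 2.1 What an ERM Call Can Reveal

For $w\in\mathbb R^n$, let $U(w)$ be the set of sign vectors $(\operatorname{sign}(w_i-\theta))_{i\in[n]}$ with $\theta\notin\{w_1,\dots,w_n\}$. It has at most $n+1$ elements and can be listed by sorting.

**Lemma 1.** *If $\langle w,r\rangle>\max_{h\in\mathcal L}\langle w,h\rangle$, then $\langle u,r\rangle>3k$ for some $u\in U(w)$.*

Thus a call reveals $r$ only if the caller already holds a vector well correlated with $r$. Seeing $k$ labels does not provide one. The following bound is the argument of Dughmi and Pour (2026), adapted to label queries.

**Proposition 2.** *Let $r$ be uniform and $\mu=r$. A learner that makes at most $k$ label queries and $M$ black-box calls to $P_r$ outputs $\hat h$ with $\langle\hat h,r\rangle>3k$ with probability at most $(M(n+1)+1)e^{-2k^2/n}$.*

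**Main Takeaway:** On these classes $\gamma^*$ is about $k^2/n$, while a black-box learner needs $k\approx\sqrt{n\gamma^*}$ labels. A learner that can read $P_r$, however, finds $r$ written in it. The next section shows that there are equivalent circuits for which reading does not help.

## 3 Lower Bound for Polynomial-Time Learners

**Assumption 1 (Indistinguishability obfuscation).** There are a constant $\nu>0$ and a randomized polynomial-time algorithm $\mathcal O$ such that:

1. $\mathcal O(1^\kappa,P)$ is always a circuit computing the same function as $P$.
2. For every polynomial $s$, all large $\kappa$, and all equivalent circuits $P,P'$ of the same size at most $\kappa$, no circuit of size $s(\kappa)$ distinguishes $\mathcal O(1^\kappa,P)$ from $\mathcal O(1^\kappa,P')$ with advantage above $2^{-\kappa^\nu}$.

**Assumption 2.** $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$.

Jain et al. (2021) construct such obfuscators from subexponential forms of well-studied cryptographic assumptions. Assumption 2 holds unless the polynomial hierarchy collapses (Yap, 1983).

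**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Fix $c\in(0,1/3)$ and integers $k=k(n)$ with $n^{2/3+c}\le k\le n/60$ for large $n$. There is a randomized polynomial-time procedure that maps $(k,r)$ to an ERM circuit $\widetilde P_r$ for $\mathcal H_r$, with the following property.*

*Let $r$ be uniform and $\mu=r$. For every efficient learner that receives $\widetilde P_r$ and makes at most $k$ label queries, and every constant $b>0$, the output $\hat h\in\{\pm1\}^n$ satisfies*
$$\mathbb P\left(\operatorname{err}(\hat h)<\frac12-\frac{3k}{2n}\right)<n^{-b}$$
*for infinitely many $n$.*

With $k=\lfloor n/60\rfloor$, efficient learners need more than $k$ labels even to reach error $0.47$. A learner without a time limit can recover the class from the circuit and compare $r$, $\mathbf 1$ and $-\mathbf 1$ on a uniform sample. Every member of $\mathcal H_r$ is within Hamming distance $n/20$ of one of these three. So $O(\log(1/\delta))$ labels give a $0.1$-good classifier for every $\mu$.

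To express the bound through the Gaussian width, let $\mathcal I_a$ be the set of instances $(P,\mu)$ with $\gamma^*(1/3)+\rho^*(1/3)\le n^a$. A learner *solves $\mathcal I_a$ with $T(n)$ labels* if, on all such instances with $n$ large, it makes at most $T(n)$ queries and returns a $1/3$-good classifier with probability at least $2/3$. Without a time limit, $O(n^a)$ labels suffice.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

1. *If $1/3<a<1$, no efficient learner solves $\mathcal I_a$ with $\frac1{16}\sqrt{n^{1+a}/\log n}$ labels.*
2. *If $0<a\le1/3$ and $0<a'<2a$, no efficient learner solves $\mathcal I_a$ with $n^{a'}$ labels.*

*Both statements hold even when the labels are noiseless and agree with a member of the class.*

### 3.1 Comparison with the Known Upper Bounds

The last term of (1) is needed over a range of values of $\psi^*$.

**Proposition 3.** *In the setting of Theorem 1, let $\xi=\xi(n)\in[1/n,1]$ be a power of $1/2$. Take $\mu=\xi r$ with $r$ balanced, and $\epsilon=\xi/3$. No efficient learner finds an $\epsilon$-good classifier with probability $2/3$ on all large instances of this form using*
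$$\frac{k}{3\xi}=\Omega\left(\frac{\psi^*(\epsilon)\log|\mathcal H_r|}{\log n}\right)$$
*labels. On these instances, $\gamma^*(\epsilon)+\rho^*(\epsilon)=O(k^2\log n/(n\xi^2))$.*

The first two terms of (1) are therefore negligible beside the lower bound whenever $\xi\gg k\log n/n$.

**Remark 2.** Theorem 1 of Katz-Samuels et al. (2021) estimates all error differences in a class at the Gaussian width rate. On $\mathcal H_r$, with $k=\lceil n^{3/4}\rceil$ uniform samples and constant confidence, the width calculation in Appendix A shows that its error is $O(\sqrt{k\log n/n})=o(1)$. One ERM call on the estimate then returns $r$, because all other gaps are at least $2/5$. Under our assumptions, no estimator with that guarantee is computable in polynomial time from an ERM circuit.

### 3.2 Discussion of Theorem 1

Suppose first that the queried set $S$ is fixed in advance. Given a Boolean circuit $\phi$ with at most one satisfying assignment, we can build an ERM circuit that computes $P_\emptyset$ if $\phi$ is unsatisfiable and $P_r$ otherwise. Here $r$ is a masked encoding of the unknown assignment, overwritten on $S$ with labels that we know. By Lemma 1, any input on which the ERM circuit must return $r$ carries enough information to recover the assignment by list decoding. This use of masking and list decoding comes from Ishai et al. (2023). The code we need is the following.

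**Lemma 2.** *Fix $c\in(0,1/3)$ and let $m=\lfloor n^{c/2}\rfloor$. For large $n$, there are polynomial-size circuits $\mathsf{Enc}:\{0,1\}^m\to\{\pm1\}^n$ and $\mathsf{Dec}$ such that, for every $u\in\{\pm1\}^n$, the list $\mathsf{Dec}(u)$ contains every $\alpha$ with $\langle u,\mathsf{Enc}(\alpha)\rangle\ge n^{2/3+c}$.*

The exponent $2/3$ is due to Guruswami and Rudra (2011). We include a short proof of this nonuniform version.

An active learner chooses $S$ after reading the circuit. The usual remedy is to guess $S$ and absorb the factor $\binom nk$ into the security level. That fails here. Evaluating on a sign vector with equally many entries of each sign distinguishes $P_r$ from $P_\emptyset$ with advantage $e^{-O(k^2/n)}$, however the circuits are obfuscated.

We still guess $S$, uniformly among all subsets, but we measure the probability that *the guess is right and the learner fails*. The function computed by our circuit has a distribution that does not depend on $S$. Obfuscation therefore keeps the probability of a right guess very close to $2^{-n}$. If $\phi$ is unsatisfiable, the learner always fails to find an assignment. If $\phi$ is satisfiable, a good learner fails noticeably less often. Nondeterministic circuits can certify approximate lower bounds even on exponentially small probabilities, so they could certify unsatisfiability.

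## 4 A Matching Fixed Budget Algorithm

Algorithm 1 follows the oracle-based template of Katz-Samuels et al. (2020; 2021). We write a design as $\lambda_i=\sigma_i^{-2}$ and give every example mass at least $1/(2n)$. The feasible set is the convex set
$$\Sigma=\Big\{\sigma\in[1,\sqrt{2n}]^n:\ \sum_i\sigma_i^{-2}\le1\Big\}.$$

> **Algorithm 1.**
>
> **Input:** accuracy $\epsilon$, confidence $\delta$, budget parameter $G\ge1$.
>
> Set $R=\lceil\log_2(4/\epsilon)\rceil$, $\ N=2G+2\sqrt{nG/\log(e+n/G)}$, $\ \epsilon_t=2^{2-t}$ and $\hat\mu_0=0$.
>
> **For** $t=0,\dots,R-1$:
>
> 1. Let $\tilde h_t$ maximize $\langle\hat\mu_t,h\rangle$ over $\mathcal H$, and define
> $$\|x\|_t=\max_{h\in\mathcal H}\frac{|\langle x,h-\tilde h_t\rangle|}{2n\epsilon_t+\langle\hat\mu_t,\tilde h_t-h\rangle}.$$
> 2. Find $\sigma\in\Sigma$ minimizing $W_t(\sigma)=\mathbb E\|\sigma\odot\zeta\|_t$ to additive error $1$. Put $p_i=N/\sigma_i^2$.
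> 3. Form $\hat\mu_{t+1}$ independently across coordinates. If $p_i\ge1$, average $\lfloor p_i\rfloor$ labels of $i$. Otherwise query $i$ with probability $p_i$ and record the label divided by $p_i$, or record $0$ if there is no query. If this would take more than $2N$ queries, stop and return $\tilde h_t$.
>
> **Return** a maximizer $\tilde h_R$ of $\langle\hat\mu_R,h\rangle$ over $\mathcal H$.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $\mathcal H$, $\mu$ and $\epsilon,\delta\in(0,1)$, if*
$$G\ge C(1+\gamma^*(\epsilon))\log(3R/\delta),$$
*then Algorithm 1 returns an $\epsilon$-good member of $\mathcal H$ with probability at least $1-\delta$. It uses at most*
$$4R\left(G+\sqrt{\frac{nG}{\log(e+n/G)}}\right)$$
*labels. Its running time and number of ERM calls are polynomial in $n$, $G$, $1/\epsilon$ and $1/\delta$.*

With $G=\Theta(n^a)$, this solves $\mathcal I_a$ using $O_a(\sqrt{n^{1+a}/\log n})$ labels for each $a\in(0,1)$. The first part of Theorem 2 is thus tight, including its logarithm.

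### 4.1 Discussion of Theorem 3

A coordinate sampled with probability $p<1$ has variance at most $1/p$, but its sub-Gaussian variance proxy is of order $1/(p^2\log(e/p))$. Accordingly, $N\le n$ labels act like roughly $(N^2/n)\log(en/N)$ Gaussian measurements. The value of $N$ in Algorithm 1 makes this effective sample size at least $G$.

**Proposition 4.** *For any $\sigma\in\Sigma$, the estimator $\hat\mu$ of step 3, taken without the stopping rule, satisfies*
$$\mathbb E F(\hat\mu-\mu)\le\mathbb E F\big(20\,\sigma\odot\zeta/\sqrt G\big)$$
*for every convex $F:\mathbb R^n\to[0,\infty)$.*

This comparison covers the supremum over $\mathcal H$ directly, so the analysis needs neither chaining nor a union bound over hypotheses.

## 5 Related Work and Discussion

**Experimental Design:** Katz-Samuels et al. (2020) introduced $\gamma^*$ for linear and combinatorial bandits. Their oracle-efficient algorithm spends an additional $O(n)$ samples per round, which in classification is the cost of labeling the whole pool. Katz-Samuels et al. (2021) removed this cost with an inefficient estimator, and obtained (1) efficiently. Bartl and Mendelson (2025) develop chaining estimators for general function classes and also raise the question of computing them.

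**Computational Lower Bounds:** The closest result is that of Dughmi and Pour (2026), who use the classes $\mathcal H_r$ against learners with random examples and black-box ERM access. Oracle lower bounds are also known in online learning (Hazan and Koren, 2016; Attias et al., 2025; Wu, 2026). None of these applies to a learner that reads the ERM program. Computational gaps in sample complexity go back to Decatur et al. (1999), in examples where ERM is itself hard. In ours, exact ERM is easy on every input.

**Obfuscation:** Ishai et al. (2023) obfuscate a Hamming distance test to obtain wiretap codes. The positions their eavesdropper sees are chosen by a random channel, independently of the program. Ilango et al. (2023) combine obfuscation, an exponentially unlikely guess and nondeterminism to rule out deterministic algorithms for range avoidance. Our proof builds on both ideas. The additional step is to sum over guesses of the query set and apply approximate counting, which handles randomized adaptive learners with inverse-polynomial success probability.

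**Limitations:** Theorem 1 needs some hardness assumption, since $r$ can be extracted from the circuit if $\mathsf P=\mathsf{NP}$. It concerns general-purpose learners and does not preclude better algorithms for particular classes. For $a\le1/3$, our lower bound exponent $2a$ and upper bound exponent $(1+a)/2$ meet only at the endpoint, although Propositions 1 and 2 show that the upper bound is tight for black-box learners. The only obstacle is Lemma 2. A code with polynomial message length and decoding threshold $n^{1/2+c}$, for every $c>0$, would extend the tight result to all $a\in(0,1)$ with the same proof.

## Appendix A. Properties of the Class

**Proof of Proposition 1.** A balanced $r$ has at least $0.45n$ entries of each sign. Since $3k\le0.05n$, it differs from every $h\in\mathcal L$ in at least $0.4n$ places. Under the uniform design, the ratios defining $\rho^*$ and $\psi^*$ are both at most $1/\Delta_h\le5/2$.

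Put $K=3k$. Let $\mathcal V$ be the set of vectors in $\{0,\pm1\}^n$ with exactly $K$ nonzero entries, so $|\mathcal V|\le(2en/K)^K$. Each $h\in\mathcal L$ differs from $\mathbf 1$ or $-\mathbf 1$ in at most $K$ places. The standard bound on a maximum of Gaussians gives
$$\mathbb E\max_{h\in\mathcal H_r}\langle\zeta,h\rangle\le\mathbb E|\langle\zeta,r\rangle|+\mathbb E|\langle\zeta,\mathbf 1\rangle|+2\,\mathbb E\max_{v\in\mathcal V}\langle\zeta,v\rangle\le2\sqrt n+2K\sqrt{2\log(2en/K)}.$$
The maximum defining $\gamma^*$ includes the value $0$ at $h=r$, and all other denominators are at least $2/5$. By the symmetry of $\zeta$,
$$\sqrt{\gamma^*(\epsilon)}\le\frac{5}{4\sqrt n}\,\mathbb E\max_{h\in\mathcal H_r}\langle\zeta,r-h\rangle\le\frac52\left(1+K\sqrt{\frac{2\log(2en/K)}{n}}\right).$$
Squaring and using $2e/3<2$ gives the stated bound. Finally, $|\mathcal H_r|\le1+2(n+1)^{K}$. ∎

**Proof of Lemma 1.** Let $T$ index the $3k$ largest values of $|w_i|$, and let $\tau=\min_{i\in T}|w_i|$. Consider the two labelings that follow the signs of $w$ on $T$ and are constant elsewhere. Both lie in $\mathcal L$, and their inner products with $w$ average to $\sum_{i\in T}|w_i|$. Hence $\langle w,r\rangle>\sum_{i\in T}|w_i|$. This forces $\tau>0$, since otherwise the right side equals $\|w\|_1$.

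Let $\bar w$ be $w$ clipped to $[-\tau,\tau]$. Then $\|w-\bar w\|_1=\sum_{i\in T}|w_i|-3k\tau$, so $\langle\bar w,r\rangle>3k\tau$. For $\theta$ uniform on $[-\tau,\tau]$, we have $\mathbb E\operatorname{sign}(w_i-\theta)=\bar w_i/\tau$. Thus $\bar w/\tau$ is a convex combination of elements of $U(w)$, and one of them has inner product above $3k$ with $r$. ∎

**Proof of Proposition 2.** Run the learner with $P_\emptyset$ in place of $P_r$. Given the transcript at any time, the unqueried entries of $r$ are independent uniform signs. Let $u$ be a sign vector determined by that transcript. The queried entries contribute at most $k$ to $\langle u,r\rangle$, so Hoeffding's inequality gives $\mathbb P(\langle u,r\rangle>3k)\le e^{-2k^2/n}$.

Take a union bound over the output and the sets $U(w)$ for all $M$ calls. Outside the resulting event, Lemma 1 shows that the run with $P_r$ is identical, and its output has $\langle\hat h,r\rangle\le3k$. ∎

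## Appendix B. Proof of Lemma 2

We concatenate a code of Parvaresh and Vardy (2005) with random inner codes. The decoding argument follows Guruswami et al. (2009).

Let $q$ be a power of two with $n^{1/3+c}\le q<2n^{1/3+c}$. Partition $[n]$ into nonempty blocks $B_x$, indexed by $x\in\mathbb F_q$, each of size at most $\ell=\lceil n/q\rceil\le2n^{2/3-c}$. Set
$$\theta=n^{1/3}/4,\qquad d=\lceil n^{c/2}\rceil,\qquad s=\lceil4/c\rceil.$$
Then $s$ is constant, $\theta^2/(2\ell)\ge n^c/64$, and $q\ell\le2n<d^s$.

**Step 1: The inner codes.** Fix $x$. For each $y\in\mathbb F_q^s$, draw an independent uniform vector $E_x(y)\in\{\pm1\}^{B_x}$. The probability that some $v\in\{\pm1\}^{B_x}$ satisfies $\langle v,E_x(y)\rangle\ge\theta$ for $\ell$ distinct symbols $y$ is at most
$$2^\ell\big(q^se^{-n^c/64}\big)^\ell<1.$$
For each block, fix a table $E_x$ for which this does not happen. These tables have polynomial size.

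**Step 2: The encoder.** Fix an irreducible $\pi\in\mathbb F_q[X]$ of degree $m$. Let $f_\alpha=\sum_{j=1}^m\alpha_jX^{j-1}$, and let $f_{\alpha,j}=f_\alpha^{d^j}\bmod\pi$ for $0\le j<s$. On block $B_x$, define $\mathsf{Enc}(\alpha)$ to be
$$E_x\big(f_{\alpha,0}(x),\dots,f_{\alpha,s-1}(x)\big).$$

**Step 3: The decoder.** Given $u$, list all $y$ such that $\langle u|_{B_x},E_x(y)\rangle\ge\theta$ for some $x$. There are fewer than $d^s$ of them. By linear algebra, find a nonzero polynomial $Q$ over $\mathbb F_q$ in $s$ variables, of degree less than $d$ in each, that vanishes on the list. The univariate polynomial
$$Q^*(Y)=Q(Y,Y^d,\dots,Y^{d^{s-1}})$$
has degree less than $d^s$. It is nonzero because distinct monomials of $Q$ give distinct powers of $Y$. Find its roots in the field $\mathbb F_q[X]/(\pi)$, and output every $\alpha$ for which $f_\alpha$ is a root. Root finding in characteristic two takes deterministic polynomial time (Berlekamp, 1970).

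**Step 4: Correctness.** Suppose $\langle u,\mathsf{Enc}(\alpha)\rangle\ge n^{2/3+c}$. Blocks with inner product below $\theta$ contribute at most $q\theta\le n^{2/3+c}/2$ in total. Every other block contributes at most $\ell$, so there are at least $n^{2c}/4$ such blocks. Each gives a root of
$$Q(f_{\alpha,0}(X),\dots,f_{\alpha,s-1}(X)).$$
This polynomial has degree at most $sdm=O(n^c)$, so it vanishes identically for large $n$. Reducing modulo $\pi$ gives $Q^*(f_\alpha)=0$. ∎

## Appendix C. Proof of Theorem 1

We use two classical results.

- **Isolation** (Valiant and Vazirani, 1986). A randomized polynomial-time reduction maps each circuit with $j$ inputs to another circuit. Unsatisfiable circuits remain unsatisfiable. A satisfiable circuit is mapped to one with exactly one satisfying assignment with probability at least $1/(8j)$.
- **Set lower bounds** (Goldwasser and Sipser, 1986). Given a circuit $V$, a rational $p>0$ and $j$ in unary, the following promise problem has an Arthur–Merlin protocol: accept if $\mathbb P(V=1)\ge p$, and reject if $\mathbb P(V=1)\le(1-1/j)p$. Amplifying and fixing Arthur's coins gives polynomial-size nondeterministic circuits for it.

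**Step 1: An ERM circuit built from a satisfiability instance.** Take $m$, $\mathsf{Enc}$ and $\mathsf{Dec}$ from Lemma 2. Let $\phi$ be a circuit with $m$ inputs and size at most $n$. Let $z\in\{\pm1\}^n$, and let $S\subseteq[n]$ have size at most $k$. For $\alpha\in\{0,1\}^m$, define
$$r(\alpha)_i=\begin{cases}z_i&i\in S,\\ z_i\,\mathsf{Enc}(\alpha)_i&i\notin S.\end{cases}$$
For every sign vector $u$, we have $\langle u\odot z,\mathsf{Enc}(\alpha)\rangle\ge\langle u,r(\alpha)\rangle-2k$. Since $k\ge n^{2/3+c}$,
$$\langle u,r(\alpha)\rangle>3k\quad\Longrightarrow\quad\alpha\in\mathsf{Dec}(u\odot z). \tag{2}$$

Define a circuit $P_{\phi,z,S}$ as follows. On input $w$, it examines every $\alpha\in\mathsf{Dec}(u\odot z)$ for every $u\in U(w)$. It returns $r(\alpha)$ for the first $\alpha$ such that
$$\phi(\alpha)=1\quad\text{and}\quad\langle w,r(\alpha)\rangle>\langle w,P_\emptyset(w)\rangle.$$
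If there is none, it returns $P_\emptyset(w)$. This circuit has two properties.

- If $\phi$ is unsatisfiable, it is equivalent to $P_\emptyset$.
- If $\phi$ has exactly one satisfying assignment $\alpha$, it is equivalent to $P_{r(\alpha)}$. Indeed, whenever $r(\alpha)$ strictly beats $P_\emptyset(w)$, Lemma 1 and (2) place $\alpha$ in one of the lists.

Pad all the circuits $P_\emptyset$, $P_r$ and $P_{\phi,z,S}$ to a common size, polynomial in $n$ and depending only on $c$. Choose a polynomial $\kappa=\kappa(n)$ that exceeds this size and satisfies $\kappa^\nu\ge2n$. Write $\mathcal O(P)$ for $\mathcal O(1^\kappa,P)$, and define
$$\widetilde P_r=\mathcal O(P_r).$$
For large $n$, replacing $P$ by an equivalent circuit changes the acceptance probability of a polynomial-size test on $\mathcal O(P)$ by at most $4^{-n}$. By averaging over coins, this includes randomized tests.

**Step 2: A test that rarely accepts.** Suppose the theorem fails. Then there are an efficient learner $A$ and $\beta=n^{-b}$ such that, for all large $n$,
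$$\mathbb P\big(\langle\hat h,r\rangle>3k\big)\ge\beta \tag{3}$$
when $A$ receives $\widetilde P_r$ and labels $r$. By truncating $A$, we may assume that it obeys its time and query bounds for every input and every sequence of answers.

The randomized circuit $V_\phi$ does the following.

1. Draw $z$ uniformly. Independently draw $S$ uniformly from all $2^n$ subsets of $[n]$, and reject if $|S|>k$.
2. Run $A$ on $\mathcal O(P_{\phi,z,S})$, answering a query to $i$ with $z_i$. Let $\hat h$ be the output.
3. Accept if the set of queried points is exactly $S$ and no element of $\mathsf{Dec}(\hat h\odot z)$ satisfies $\phi$.

Given polynomial advice depending only on $n$, we can construct $V_\phi$ from $\phi$ in polynomial time.

**Step 3: The unsatisfiable case.** Here $V_\phi$ accepts exactly when the queried set is $S$. Let $\pi_z(S)$ be the probability that $A$ queries exactly $S$ when given $\mathcal O(P_\emptyset)$ and labels $z$. This experiment does not depend on $S$, so $\sum_{|S|\le k}\pi_z(S)=1$.

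For each fixed $z$ and $S$, Step 1 lets us replace $\mathcal O(P_{\phi,z,S})$ by $\mathcal O(P_\emptyset)$ at a cost of $4^{-n}$. Hence
$$\mathbb P(V_\phi=1)\ge2^{-n}\,\mathbb E_z\sum_{|S|\le k}\big(\pi_z(S)-4^{-n}\big)\ge2^{-n}-4^{-n}. \tag{4}$$

**Step 4: The uniquely satisfiable case.** Let $\alpha$ be the satisfying assignment and put $r=r(\alpha)$. For each $S$, the map $z\mapsto r$ is a bijection. Thus $r$ is uniform conditionally on $S$.

The vectors $r$ and $z$ agree on $S$. So a run with labels $z$ that queries exactly $S$ coincides with the run that has labels $r$ and the same circuit and coins. By (2), acceptance also implies $\langle\hat h,r\rangle\le3k$. Acceptance therefore implies the event
$$\mathcal E_{r,S}=\{\text{the run with labels }r\text{ queries exactly }S,\text{ and }\langle\hat h,r\rangle\le3k\}.$$

For fixed $r$ and $S$, this event is a polynomial-size test of the circuit given to $A$. Step 1 lets us replace that circuit by $\widetilde P_r$ at a cost of $4^{-n}$. After the replacement, the run depends only on $r$ and on the coins of $\mathcal O$ and $A$. The events $\mathcal E_{r,S}$ then partition the event $\langle\hat h,r\rangle\le3k$. By (3),
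$$\mathbb P(V_\phi=1)\le2^{-n}\,\mathbb E_r\sum_{|S|\le k}\mathbb P\big(\mathcal E_{r,S}\text{ on input }\widetilde P_r\big)+4^{-n}\le(1-\beta)2^{-n}+4^{-n}. \tag{5}$$

**Step 5: Certifying unsatisfiability.** For large $n$, the right side of (5) is at most $1-\beta/2$ times the right side of (4). The set lower bound protocol gives polynomial-size nondeterministic circuits that accept every unsatisfiable $\phi$ and reject every uniquely satisfiable $\phi$. This covers arbitrary circuits $\phi$: take $n$ polynomially larger than their size, and add inputs that are required to be zero until there are $m$ of them.

Now let $\chi$ be any circuit with description length $\ell$. Apply isolation independently $8\ell(\ell+1)$ times. If $\chi$ is satisfiable, some resulting circuit is uniquely satisfiable, except with probability at most $e^{-\ell-1}<2^{-\ell}$. One fixed choice of coins therefore works for every $\chi$ of length $\ell$.

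Accept $\chi$ if all the resulting circuits are accepted. This is a polynomial-size nondeterministic circuit for unsatisfiability, contradicting Assumption 2. ∎

## Appendix D. Consequences of Theorem 1

The error threshold in Theorem 1 is always at least $0.475$. In each proof below, we contradict that theorem by reaching a smaller error with constant probability.

**Proof of Theorem 2.**

**Part 1.** Let $k=\lfloor\frac1{16}\sqrt{n^{1+a}/\log n}\rfloor$. Since $2/3<(1+a)/2<1$, Theorem 1 applies for some $c>0$. For balanced $r$ and large $n$, Proposition 1 gives
$$\gamma^*+\rho^*\le16+\tfrac{225}{256}n^a\le n^a.$$
A learner solving $\mathcal I_a$ with $k$ labels would thus reach error at most $1/3$ with probability at least $2/3-o(1)$ for uniform $r$.

**Part 2.** Choose $c\in(0,1/3)$ with $(1/3+3c)a'/a<2/3$. Start from the instance of Theorem 1 on $n_0$ points, with $k=\lceil n_0^{2/3+c}\rceil$. For balanced $r$ and large $n_0$, the uniform design gives $\gamma^*+\rho^*\le n_0^{1/3+3c}$.

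Put $\omega=(1/3+3c)/a>1$. Form a pool from $\lceil n_0^{\omega-1}\rceil$ copies of the original pool, repeating the labels and each hypothesis on all copies. Its size satisfies $n_0^\omega\le n\le2n_0^\omega$. The uniform design objectives for $\gamma^*$ and $\rho^*$ are unchanged, so the new instance lies in $\mathcal I_a$. To obtain an ERM circuit for it, sum the weights over copies, reduce their precision as in Remark 1, and call $\widetilde P_r$.

For large $n_0$ we have $n^{a'}\le k$, so a learner with $n^{a'}$ queries can be simulated on the original pool. Suppose its output has error at most $1/3$. By Markov's inequality, its restriction to a random copy has error below $0.45$ with probability at least $1/4$. ∎

**Proof of Proposition 3.** Replacing $\mu=r$ by $\mu=\xi r$ multiplies every gap by $\xi$. The bounds of Proposition 1 on $\gamma^*$ and $\rho^*$ are multiplied by $\xi^{-2}$, and $\psi^*\le5/(2\xi)$. This proves the stated estimates.

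Simulate a noisy query by requesting the noiseless label with probability $\xi$, and returning a fair sign otherwise. A learner with $k/(3\xi)$ noisy queries uses at most $k/3$ noiseless labels in expectation. It exceeds $k$ with probability at most $1/3$, in which case we stop it. A $\xi/3$-good classifier has noiseless error at most $1/3$. The simulation therefore reaches that error with probability at least $1/3-o(1)$. ∎

## Appendix E. Analysis of Algorithm 1

### E.1 Proof of Proposition 4

Define $g(p)=p\log(e/p)$ for $p\le1$, and $g(p)=1$ for $p\ge1$. This function is nondecreasing.

**Step 1: The effective sample size.** We claim that $Ng(N/2n)\ge G$. If $N\ge2n$, this follows from $N\ge2G$. Otherwise $G<n$. Put $L=\log(e+n/G)$ and $N_0=2\sqrt{nG/L}\le N$. Then
$$Ng(N/2n)\ge\frac{N_0^2}{2n}\log\frac{2en}{N_0}\ge\frac GL\log\frac{e^2n}{G}\ge G.$$
Since $p_i=N/\sigma_i^2\ge N/(2n)$, we obtain
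$$p_i\,g(p_i)\ge G/\sigma_i^2. \tag{6}$$

**Step 2: One coordinate.** Write $X=\hat\mu_i-\mu_i$ and $p=p_i$. Then $\mathbb EX=0$, and we claim that
$$\mathbb Ee^{sX}\le\exp\left(\frac{8s^2}{p\,g(p)}\right)\qquad\text{for all }s\in\mathbb R. \tag{7}$$
For $p\ge1$, this follows from Hoeffding's lemma and $\lfloor p\rfloor\ge p/2$.

For $p<1$, put $x=2s/p$ and $\Lambda=\log(e/p)\ge1$. Symmetrization gives
$$\mathbb Ee^{sX}\le\mathbb E\cosh(2s\hat\mu_i)=1+p(\cosh x-1).$$
If $|x|\ge\Lambda$, the right side is at most $e^{|x|}\le e^{x^2/\Lambda}$. If $|x|<\Lambda$, then, since $(\cosh x-1)/x^2$ increases with $|x|$,
$$p(\cosh x-1)\le\frac{pe^\Lambda x^2}{2\Lambda^2}\le\frac{2x^2}{\Lambda}.$$
In both cases $\mathbb Ee^{sX}\le e^{2x^2/\Lambda}$, which is (7). By (6), the variable $Y=\sqrt G\,X/(4\sigma_i)$ satisfies $\mathbb Ee^{sY}\le e^{s^2/2}$.

**Step 3: Comparison with a Gaussian.** Let $Z$ be standard normal. For $v\ge0$,
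$$\mathbb E(Y-v)_+\le\int_v^\infty e^{-x^2/2}\,dx\le\sqrt{\frac\pi2}\,e^{-v^2/2}\le\frac{4e^{-v^2/2}}{\sqrt{2\pi}}=4\,\mathbb E[Z\mathbf 1\{Z\ge v\}]\le\mathbb E(5Z-v)_+.$$
Applying this to $-Y$ and using $\mathbb EY=0$ extends the comparison of the two ends to $v<0$. For variables with equal means, these inequalities characterize the convex order (Shaked and Shanthikumar, 2007, Section 3.A). Thus $\mathbb Ef(Y)\le\mathbb Ef(5Z)$ for every convex $f$. The coordinates of $\hat\mu$ are independent, so replacing them one at a time proves the proposition. ∎

### E.2 Proof of Theorem 3

For the analysis, define the seminorm
$$\|x\|_t^*=\max_{h\in\mathcal H}\frac{|\langle x,h-h^*\rangle|}{2n(\Delta_h+\epsilon_t)}.$$
We maintain the invariant
$$\|\hat\mu_t-\mu\|_t^*\le1/4. \tag{8}$$
It holds at $t=0$, because $\Delta_h\le1$ and $\epsilon_0=4$. Condition on a history for which it holds at $t$.

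**Step 1: The estimated gaps are accurate.** Put $d_h=\langle\hat\mu_t,h^*-h\rangle/(2n)$. By (8), $|d_h-\Delta_h|\le(\Delta_h+\epsilon_t)/4$. Since $d_{\tilde h_t}\le0$,
$$\Delta_{\tilde h_t}\le\epsilon_t/3\qquad\text{and}\qquad-\epsilon_t/4\le d_{\tilde h_t}\le0. \tag{9}$$
The denominator in $\|\cdot\|_t$ is $2n(d_h-d_{\tilde h_t}+\epsilon_t)$, and these bounds give
$$\tfrac34(\Delta_h+\epsilon_t)\le d_h-d_{\tilde h_t}+\epsilon_t\le\tfrac32(\Delta_h+\epsilon_t).$$
Apply the triangle inequality to $h-\tilde h_t=(h-h^*)-(\tilde h_t-h^*)$, and then to $h-h^*=(h-\tilde h_t)-(h^*-\tilde h_t)$. This yields
$$\|x\|_t\le4\|x\|_t^*\qquad\text{and}\qquad\|x\|_t^*\le3\|x\|_t. \tag{10}$$

**Step 2: A good design exists.** For $t<R$ we have $\epsilon_t\ge\epsilon$. The function $W_t$ is convex and even in each coordinate, so it is nondecreasing in each positive coordinate. Given a distribution $\lambda$ with full support, set $\sigma_i^{-2}=(\lambda_i+1/n)/2$. Then $\sigma\in\Sigma$ and $\sigma_i\le\sqrt{2/\lambda_i}$.

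The maximum of absolute values defining $\|\cdot\|_t^*$ is at most the sum of the two one-sided maxima, each of which is nonnegative. Using (10) and the symmetry of $\zeta$, and taking the infimum over $\lambda$, we get
$$\min_{\sigma\in\Sigma}W_t(\sigma)\le4\cdot2\cdot\sqrt2\,\sqrt{\gamma^*(\epsilon)}\le12\sqrt{\gamma^*(\epsilon)}.$$

**Step 3: Computing the design.** As in Katz-Samuels et al. (2020), the seminorm can be evaluated by binary search with ERM calls. Indeed, $\|x\|_t>v$ if and only if, for one choice of sign,
$$\max_{h\in\mathcal H}\langle\pm x+v\hat\mu_t,\ h-\tilde h_t\rangle>2nv\epsilon_t.$$
A hypothesis attaining $\|\sigma\odot\zeta\|_t$ supplies a stochastic subgradient of $W_t$ with Euclidean norm at most $\|\zeta\|_2/(n\epsilon)$.

On a convex set of diameter $D$, with subgradients of second moment at most $B^2$, averaged projected stochastic subgradient descent has expected error at most $DB/\sqrt J$ after $J$ steps (Nemirovski et al., 2009). Here $D\le\sqrt2\,n$ and $B=1/(\sqrt n\,\epsilon)$. By Markov's inequality, $J=O(nR^2/(\epsilon\delta)^2)$ steps reach additive error $1$, except with probability $\delta/(3R)$.

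Projection onto $\Sigma$ is an explicit convex program. Inverse-polynomial precision suffices for the projections, the Gaussian samples and the binary searches. The computed design thus satisfies
$$W:=W_t(\sigma)\le1+12\sqrt{\gamma^*(\epsilon)}.$$

**Step 4: The inductive step.** The variable $\|\sigma\odot\zeta\|_t$ is a maximum of absolute values of centered Gaussians. Each has expected absolute value at most $W$, and hence standard deviation at most $\sqrt{\pi/2}\,W$. Gaussian concentration gives
$$\mathbb E\exp\big(s\|\sigma\odot\zeta\|_t\big)\le\exp\big(sW+\pi s^2W^2/4\big)\qquad(s\ge0).$$
The function $x\mapsto e^{s\|x\|_t}$ is convex. Proposition 4 and Chernoff's method therefore give, for $v>0$,
$$\mathbb P\left(\|\hat\mu_{t+1}-\mu\|_t>\frac{20W(1+v)}{\sqrt G}\right)\le e^{-v^2/\pi}.$$
Take $v=\sqrt{\pi\log(3R/\delta)}$. If $C$ is large enough, the threshold is at most $1/24$. By (10),
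$$\|x\|^*_{t+1}\le2\|x\|_t^*\le6\|x\|_t.$$
So (8) holds at $t+1$, except with probability $\delta/(3R)$.

**Step 5: Counting labels.** The number of queries in a round is a sum of independent indicators, some deterministic, with total mean at most $N$. It exceeds $2N$ with probability at most $e^{-N/3}\le\delta/(3R)$.

Each round thus has three failure events, each of probability at most $\delta/(3R)$. With probability at least $1-\delta$, all rounds finish and (8) holds at $t=R$. Then (9) gives $\Delta_{\tilde h_R}\le\epsilon_R/3\le\epsilon$. The algorithm never uses more than $2RN$ labels, which is the stated bound. ∎
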